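# The value of secrecy in open-sea anti-submarine operations with moving high-value units

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many extra assets are needed to protect moving high-value units (HVUs) when an enemy submarine learns the search schedule. We use a time-dependent anti-submarine game on an unobstructed square grid. The submarine may start anywhere and moves at most one cell per step, and each asset searches its own cell. Suppose that $k$ hidden helicopters of unlimited range achieve one expected detection on every attack route. We show that $O(k\log\log k)$ helicopters with a publicly known schedule then detect every attack with certainty, whatever the horizon and the number of HVUs. This order is optimal, even for HVUs that are no faster than the submarine. For frigates, which have a speed limit, the corresponding factor can be of order $\log k$. For each fixed speed it is $O(\log^2 k)$ if the announced frigates may sail twice as fast as the hidden ones.

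**Keywords**

Anti-submarine warfare, search games, integrality gap, randomized rounding

## 1. Introduction

Game models of anti-submarine warfare distinguish assets whose positions the intruder knows from assets whose positions are randomized. In the static model of Brown et al. [1], frigates are of the first kind and helicopters of the second. Laan et al. [2] introduce moving HVUs and time-dependent strategies. They compare a game in which the frigate's route is known in advance with a sequential game in which it is revealed step by step. They also observe that early search, far from the HVU, can be worthwhile.

An example in [2] shows that advance knowledge can reduce the detection probability from $1/2$ to $0$. The ratio of game values is therefore a poor measure of what secrecy is worth. In this paper, we measure it in assets: by what factor must the fleet grow if its whole schedule is announced?

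For a static allocation of assets that each watch one cell, there is no loss. The two fleet sizes are the fractional and integer sizes of a minimum cut, and these coincide (compare Washburn and Wood [3]). With time-dependent strategies, hidden assets can accumulate small detection chances over many separate periods, while announced assets leave gaps that the intruder can use. We show that in the open sea the worst-case factor for $k$ helicopters of unlimited range is $\Theta(\log\log k)$ (Theorems 1 and 2). For frigates of fixed speed, with the announced ones allowed twice that speed, it lies between $\Omega(\log k)$ and $O(\log^2k)$ (Theorems 3 and 4).

Several authors study intruders who know the search plan. Abramovskaya et al. [4] and Bernshteyn and Lee [5] determine how many searchers are needed to clear a finite grid. Bressan et al. [6] treat a continuous clearing problem, and Boergens [7] treats one guard in a corridor. Hidden effort spread over the region that a submarine can reach is the subject of the flaming datum problem [8]. We know of no earlier comparison of the two fleet sizes for arbitrary moving targets.

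The closest results concern resource minimization for fire containment. Chalermsook and Chuzhoy [9] show that its linear program has integrality gap $\Theta(\log^* n)$ on $n$-vertex trees. They and Anshelevich et al. [10] give $O(\log n)$-approximations on directed layered graphs. Adjiashvili et al. [11] and Blauth et al. [12] approximate the tree problem beyond its integrality gap. In that problem protection is permanent, so an early budget can be spent on a later layer. A search lasts only one step, and the layered-graph bound fails for searches (Example 1). Our bounds use the geometry of the open sea and do not depend on the size of the instance.

We borrow several techniques. Lemma 3 is a growth argument of a kind used for fires on grids [13]. Lemma 4 combines threshold rounding with a Vitali covering, as in proofs of Gustin's boxing inequality [14]. Lemma 5 uses randomized rounding [15] on groups of tree levels, in the spirit of [9].

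Section 2 describes the model and treats helicopters. Section 3 treats frigates, and Section 4 concludes.

## 2. Complete information about the helicopters' locations

### 2.1 Model description

The cells form the grid $\mathbb Z^2$, with distances in the maximum norm. Time runs over $0,\dots,T$, and a *point* is a pair (cell, time). Logarithms have base 2.

An instance specifies a finite nonempty set of points, called *targets*. These are the cells and times at which an HVU can be attacked. A *route* of the intruder is a sequence of cells $\gamma_0,\dots,\gamma_t$ with $\|\gamma_{s+1}-\gamma_s\|\le1$. The start $\gamma_0$ is arbitrary. It is an *attack route* if $(\gamma_t,t)$ is a target.

An asset detects the intruder exactly when they occupy the same point. As in [2], helicopters are repositioned at each step. We assume that their range covers the whole area.

Let $x(i,t)\ge0$ be the expected number of helicopters at $(i,t)$, and consider the constraints

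$$\sum_{s=0}^{t}x(\gamma_s,s)\ge1\quad\text{for every attack route }\gamma_0,\dots,\gamma_t,\tag{1}$$

$$\sum_i x(i,t)\le k,\qquad t=0,\dots,T.\tag{2}$$

Let $k^H$ be the least feasible $k$, and let $K^H$ be the least feasible $k$ when $x$ must be integer. Only cells within distance $T$ of a target cell matter, so both programs are finite.

The number $K^H$ is the size of the announced fleet. With that many helicopters detection is certain, and with fewer the intruder can attack undetected.

The number $k^H$ measures the hidden fleet. With $N$ hidden helicopters, the best guaranteed expected number of detections, which is the objective in [2], equals $N/k^H$. Detection probability leads to the same fleet size up to constants:

- If $N$ hidden helicopters detect every attack route with probability at least $\pi$, then $k^H\le N/\pi$.
- Conversely, let $x$ be optimal, and place $N$ helicopters independently at each step with probabilities $x(i,t)/k^H$. The indicator of no detection up to time $t$, multiplied by $\exp\big((N/k^H)\sum_{s\le t}x(\gamma_s,s)\big)$, is a supermartingale. An attack therefore succeeds with probability at most $e^{-N/k^H}$, even if the intruder observes all earlier helicopter positions.

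Thus $K^H/k^H$ also compares complete information with sequential observation.

### 2.2 Construction of an announced schedule

**Theorem 1.** *In the model of Section 2.1, if $k\ge4$ and $k^H\le k$, then $K^H=O(k\log\log k)$, with an absolute constant. A randomized algorithm finds such a schedule in expected time polynomial in $T$ and the number of targets.*

Since $k^H\le K^H$, this also approximates the smallest announced fleet within a factor $O(\log\log(K^H+3))$. The proof replaces routes by a covering problem on blocks, which we then round.

#### 2.2.1 Blocks and sweeps

A *dyadic interval* is a set $\{a\ell,\dots,(a+1)\ell-1\}$, with $a$ an integer and $\ell$ a power of two. Dyadic time intervals have $a\ge0$ and may extend beyond $T$.

A *block* $Q=S\times I$ of side $\ell=\ell(Q)$ is a product of three dyadic intervals of length $\ell$. Here $S$ is a square of cells and $I=I(Q)$ is a time interval. Any two blocks are nested or disjoint. A block is *admissible* if it contains a target and either $\ell=1$ or $0\notin I$.

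A *$B$-cover* gives weights $y_Q\ge0$ to the admissible blocks so that

$$\sum_{Q\ni p}y_Q\ge1\quad\text{for every target }p,\tag{3}$$

$$\sum_{Q:\,I(Q)\subseteq J}\ell(Q)^2y_Q\le B|J|\quad\text{for every dyadic time interval }J.\tag{4}$$

The left side of (4) is the *load* of $J$. The cover is *integral* if all weights are 0 or 1. Taking $J=I(Q)$ gives

$$y_Q\le B/\ell(Q).\tag{5}$$

A block of side 1 is protected by searching its only point. An admissible block $Q=S\times I$ of side $\ell\ge2$ is protected by a *sweep* during the preceding interval
$$W(Q)=I-\ell=\{t_0,\dots,t_0+\ell-1\}.$$
Let $S^+$ be the square of side $5\ell$ concentric with $S$, and divide its rows into five bands of $\ell$ rows. For the band with rows $b+1,\dots,b+\ell$, choose any times $\tau_1\le\dots\le\tau_{3\ell}$ in $W(Q)$. At time $\tau_u$, search the *strip* of $5\ell$ cells that lie in the columns of $S^+$ and in row
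$$b+u-(\tau_u-t_0).$$
The five bands together require $15\ell$ strips, or $75\ell^2$ searches.

**Lemma 1.** *For every choice of the times, the sweep detects every route that meets $Q$.*

*Proof.* Such a route stays in $S^+$ throughout $W(Q)$. Let $v(\tau)$ be its row at time $\tau$, and take the band containing $v(t_0)$. The quantity $v(\tau)+\tau$ increases by 0, 1 or 2 per step. Hence
$$g(u)=v(\tau_u)+(\tau_u-t_0)-b$$
is a nondecreasing map of $\{1,\dots,3\ell\}$ into itself. It has a fixed point $u$, and strip $u$ detects the route. ∎

**Lemma 2.** *If an integral $B$-cover exists, then $K^H\le156B$.*

*Proof.* By (4), the chosen blocks of side 1 need at most $B$ searches per step. Treat the other chosen blocks in order of increasing side. Assign each strip of $Q$ to a time in $W(Q)$ that has the fewest strip searches so far. Afterwards, number the strips of each band chronologically.

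Consider the assignment of a strip of $Q$, and put $\ell=\ell(Q)$. Every strip already placed in $W(Q)$ belongs to a block $Q'$ with $W(Q')\subseteq W(Q)$. Then $I(Q')$ lies in $W(Q)$ or in $I(Q)$. By (4), these strips contain at most $75\cdot2B\ell$ searches, so some time in $W(Q)$ has at most $150B$. The new strip adds $5\ell\le5B$, by (5). Lemma 1 and (3) show that every attack route is detected. ∎

#### 2.2.2 From the linear program to a cover

The *cone of height $r$* at $(z,t)$ is the set $\{(i,t-s):0\le s\le r,\ \|i-z\|\le s\}$.

**Lemma 3.** *Suppose that a set $D$ of points meets every route ending at $(z,t)$. Then, for some $r\in\{0,\dots,t\}$, the cone of height $r$ at $(z,t)$ contains at least $r^2+1$ points of $D$.*

*Proof.* Let $A$ be a finite set of cells meeting $a$ rows and $b$ columns. Widening it by one cell to the left and right adds at least $2a$ cells. Widening the result vertically adds at least $2b$. Since $ab\ge|A|$,
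$$|A+\{-1,0,1\}^2|\ge|A|+4\sqrt{|A|}.$$

Suppose that the cone of height $r$ contains at most $r^2$ points of $D$ for every $r\le t$. Let $A_s$ be the set of cells from which the intruder can travel, starting at time $t-s$, to $(z,t)$ while avoiding $D$. Then $A_0=\{z\}$. The set $A_{s+1}$ is obtained from $A_s+\{-1,0,1\}^2$ by deleting the cells $i$ with $(i,t-s-1)\in D$.

If $|A_s|\ge(s+1)^2$ for all $s<r$, it follows that
$$|A_r|\ge1+\sum_{s<r}4(s+1)-r^2=(r+1)^2.$$
By induction $A_t\neq\emptyset$, so some route to $(z,t)$ avoids $D$. This is a contradiction. ∎

**Lemma 4.** *If $k^H\le k$, then a $B$-cover exists with $B=2835k$.*

*Proof.* Let $x$ satisfy (1) and (2). Let $\varphi(p)$ be the least sum of $x$ along a route ending at $p$. Draw $\theta$ uniformly from $(0,1]$, and put
$$D=\{p:\varphi(p)-x(p)<\theta\le\varphi(p)\}.$$
Then $\Pr(p\in D)\le x(p)$. On any attack route, the first point with $\varphi\ge\theta$ belongs to $D$.

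For each target $p=(z,t)$, take the least $r$ given by Lemma 3. Let $\ell_p$ be the largest power of two not exceeding $\max(r,1)$. The box
$$N_p=\{(i,s):\|i-z\|<2\ell_p,\ t-2\ell_p<s\le t\}$$
contains at least $\ell_p^2$ points of $D$.

Divide time into the dyadic *periods* $\{0\},\{1\},\{2,3\},\{4,\dots,7\},\dots$. Since $r\le t$, the number $\ell_p$ is at most the length of the period containing $t$.

Treat each period separately. Go through its targets in order of decreasing $\ell_p$, and keep a target if its box is disjoint from the boxes kept so far. For each kept $p=(z,t)$, select all admissible blocks of side $\ell_p$ in this period that meet
$$\{(i,s):\|i-z\|<4\ell_p,\ |s-t|<2\ell_p\}.\tag{6}$$
There are at most $9\cdot9\cdot5=405$ such blocks.

The box of any target $p'$ meets the box of a kept target $p$ in the same period with $\ell_p\ge\ell_{p'}$. Hence $p'$ lies in the set (6). The block of side $\ell_p$ containing $p'$ lies in that period and is admissible, so it is selected. Therefore the weights $y_Q=\Pr(Q\text{ is selected})$ satisfy (3).

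Now let $J$ be a dyadic interval inside one period. A selected block with $I(Q)\subseteq J$ comes from a kept target $p$ with $\ell_p\le|J|$ whose time is within $2|J|$ of $J$. The boxes of these targets are disjoint, and they lie in a fixed interval of $7|J|$ time steps. The sum of $\ell(Q)^2$ over these blocks is thus at most 405 times the number of points of $D$ in that interval. Its expectation is at most $405\cdot7k|J|$.

Every other dyadic time interval is a union of periods. Each admissible block lies in one period, so (4) follows by addition. ∎

#### 2.2.3 Rounding the cover

Only about $\log B$ side lengths matter. We divide them into $O(\log\log B)$ groups. The groups are narrow enough that no single random choice has much influence on any load.

**Lemma 5.** *If a $B$-cover exists with $B\ge4$, then an integral $O(B\log\log B)$-cover exists.*

*Proof.* Let $y$ be the cover, and let $L$ be the power of two with $2B\le L<4B$. A target lies in one block of each side. By (5), sides larger than $L$ contribute at most $B/L\le1/2$ to (3).

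Put $a_0=0$ and $a_{g+1}=a_g+\lfloor a_g/2\rfloor+1$. Group $g$ consists of the admissible blocks of side $L2^{-a}$ with $a_g\le a<a_{g+1}$. Since $a_g+1\ge(3/2)^g$, the sides from 1 to $L$ fall into $M=O(\log\log B)$ groups. Assign each target to a group that contributes at least $1/(2M)$ to its constraint (3).

*Selection within a group.* Let $\ell^+$ and $\ell^-$ be the largest and smallest sides allowed in the group, and put $n=\ell^+/\ell^-$. Since $\ell^+=L2^{-a_g}$ and $n\le2^{a_g/2}$,
$$n^2\ell^+\le L.\tag{7}$$
For each block $R$ of side $\ell^+$ that contains a target, draw an independent uniform $\theta_R\in(0,1]$. For a block $Q\subseteq R$ of the group, let $\sigma_Q$ be $2M$ times the total weight of the blocks of the group that strictly contain $Q$. Select $Q$ if
$$\sigma_Q<\theta_R\le\sigma_Q+2My_Q.$$
This has probability at most $2My_Q$. For the blocks containing a given target, these ranges of $\theta_R$ are consecutive and disjoint. Hence the selected blocks are disjoint, and they cover every target assigned to the group.

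*Loads within a group.* Let $X_J$ be the load that the selected blocks put on $J$. Fix a dyadic time interval $J^+$ of length $\ell^+$, and consider a dyadic $J\subseteq J^+$ with $|J|\ge\ell^-$. Then $X_J$ is a sum of independent contributions, one for each $R$ with $I(R)=J^+$.

The blocks counted in one contribution are disjoint and occupy at most $(\ell^+)^2|J|$ points. Each has $\ell(Q)^3\ge\ell^-\ell(Q)^2$ points. By (7), the contribution is at most
$$\frac{(\ell^+)^2|J|}{\ell^-}=n\ell^+|J|\le\frac{L|J|}{n}=:\beta.$$
Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb E\,e^{X_J/\beta}\le e^{2\mathbb EX_J/\beta}$. By Markov's inequality, the bound
$$X_J\le2\,\mathbb EX_J+2L|J|\tag{8}$$
fails with probability at most $e^{-2n}$.

There are fewer than $2n$ such intervals $J$ in $J^+$, and $2ne^{-2n}<1/2$. So (8) holds for all of them with probability at least $1/2$. Different intervals $J^+$ use different random variables, and we fix a successful outcome for each. Then (8) also holds for longer dyadic intervals, by addition. For intervals shorter than $\ell^-$ we have $X_J=0$.

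*Combining the groups.* The selected blocks of all groups cover all targets. By (8), they put a load of at most
$$4MB|J|+2ML|J|\le12MB|J|$$
on each dyadic $J$. ∎

*Proof of Theorem 1.* Apply Lemmas 4, 5 and 2, in that order.

For the running time, (1) can be written with shortest-path potentials, which gives a linear program of polynomial size. The set $D$ in Lemma 4 takes polynomially many values, so the cover can be computed exactly. In Lemma 5, each group and each interval $J^+$ needs at most two trials in expectation. The schedule in Lemma 2 is greedy. ∎

### 2.3 A matching lower bound

Fix an announced schedule, and let $D$ be the set of points that it searches. A cell $i$ is *open* at time $t$ if some route ending at $(i,t)$ avoids $D$.

**Lemma 6.** *Let $S$ be a square of side $\ell$, and let $t'\ge t+\ell$. Let $X$ be the cells of $S$ that are open at time $t$, and $Y$ those that are not open at time $t'$. Then*
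$$\min(|X|,|Y|)\le4\,\big|D\cap(S\times\{t+1,\dots,t'\})\big|.$$

*Proof.* Assume that both sets are nonempty, and draw $\xi\in X$ and $\eta\in Y$ uniformly and independently. At time $s\in\{t,\dots,t'\}$, place the intruder at $\lfloor(1-\alpha)\xi+\alpha\eta\rfloor$, where $\alpha=(s-t)/(t'-t)$ and the floor is taken in each coordinate. These moves are legal and stay in $S$. They must meet $D$ after time $t$, since otherwise $\eta$ would be open at time $t'$.

If $\alpha\ge1/2$ and $\xi$ is fixed, at most four values of $\eta$ lead to a given cell. If $\alpha\le1/2$, the same holds with the roles exchanged. Each point is therefore visited with probability at most $4/\min(|X|,|Y|)$, and a union bound proves the lemma. ∎

**Example 1.** Theorem 1 needs the open sea. Confine the intruder to an $n\times n$ basin, and let the targets be all its cells at time $T=n^2$. One uniformly placed helicopter satisfies (1). With fewer than $n/8$ announced helicopters, Lemma 6 shows inductively that at least half of the cells are open at times $0,n,2n,\dots,T$. So the announced fleet is not bounded by any function of the hidden one (compare [5]).

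In the next construction, the hidden helicopters collect a fraction $1/m$ of the required detections at each of $m$ scales. Against an announced schedule, the intruder recovers at each scale what it lost at the previous one.

**Theorem 2.** *For every sufficiently large $k$, there is an instance with $k^H\le k$ and $K^H=\Omega(k\log\log k)$. Its targets are the positions of HVUs that are present throughout, move at most one cell per step, and may share cells.*

*Proof.* Let $m\ge1$, and let $\Lambda\ge2^{2^{m+2}}$ be a power of two. For $j=1,\dots,m$, put
$$n_j=2^{2^j-1},\qquad \ell_j=\Lambda/n_j^2.$$
Since $n_{j+1}=2n_j^2$, we have
$$n_{j+1}\ell_{j+1}=\ell_j/2,\qquad n_j^2\cdot2\ell_{j+1}=\ell_j/2.\tag{9}$$

*The instance.* A *sector* of level $j$ consists of a square of side $n_j\ell_j$ and a time window $\{t_0,\dots,t_0+2\ell_j-1\}$. The square is divided into $n_j^2$ tiles of side $\ell_j$. In each tile we fix a *core*, a square of side $\ell_j/2$.

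There is one sector of level 1, and its window is the whole horizon. In a sector of level $j<m$, each core is the square of a sector of level $j+1$. These $n_j^2$ sectors receive disjoint windows inside the second half of the parent's window. Both requirements can be met, by (9).

In a sector of level $m$, one cell of each core is an *anchorage* holding $(\ell_m/2)^2$ HVUs. They stay there except during the second half of the sector's window. In that half they spread out, occupy every cell of the core at time $t_0+3\ell_m/2$, and return. The total number of anchorages is
$$\prod_{j=1}^m n_j^2=2^{2^{m+2}-4-2m}\le\Lambda/m.$$

*Hidden helicopters.* Put $x=1$ on every anchorage at all times. During the first half of the window of each level-$j$ sector, add $1/(m\ell_j)$ on every cell of the concentric square of side $3n_j\ell_j$. This uses $9\Lambda/m$ helicopters. The first halves of all windows are pairwise disjoint, so (2) holds with $10\Lambda/m$.

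An attack away from an anchorage takes place in the square, and in the second half of the window, of one sector at every level. During the first half of that window, the intruder is within distance $2\ell_j\le n_j\ell_j$ of the square. It therefore collects $1/m$ at each level. Thus (1) holds, and $k^H\le10\Lambda/m$.

*Announced helicopters.* Suppose that at most $\Lambda/256$ cells are searched per step. Call a sector *exposed* if at least three quarters of its cells are open at the start of its window. The level-1 sector is exposed, since it has at least $\Lambda$ cells and its window starts at time 0.

Consider an exposed sector of level $j$. At least half of its tiles are at least half open at the start of its window. That window contains at most
$$2\ell_j\Lambda/256=n_j^2\ell_j^2/128$$
searches, so one of these tiles receives at most $\ell_j^2/64$. Apply Lemma 6 to this tile, with $|X|\ge\ell_j^2/2$. At every time in the second half of the window, at most $\ell_j^2/16$ of its cells are not open. At all these times, at least three quarters of its core is therefore open.

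If $j<m$, this core belongs to an exposed sector of level $j+1$. If $j=m$, the core contains an open cell at the time when it is filled with HVUs. By induction, an undetected attack exists. Hence $K^H>\Lambda/256$.

*Choice of parameters.* Given $k$, take $m=\lfloor\log\log k\rfloor-2$, and let $\Lambda$ be the largest power of two not exceeding $mk/10$. For $m\ge20$ we have $\Lambda>mk/20\ge k\ge2^{2^{m+2}}$. Then $k^H\le k$ and $K^H>mk/5120$. ∎

## 3. Frigates with a speed limit

We keep the grid, the intruder and the detection rule, and replace the helicopters by frigates. A frigate of integer speed $w\ge1$ starts anywhere and moves a distance of at most $w$ per step.

Give weights $q_f\ge0$ to the frigate routes $f$, and put $x(i,t)=\sum_{f:f_t=i}q_f$. Let $k^F_w$ be the least total weight for which (1) holds, and let $K^F_w$ be the least total weight when all weights are integers. The first number corresponds to hidden frigates, and to the relaxation used for branch and price in [2]. The second corresponds to announced frigates. In this section, the hidden fleet is measured by expected detections only.

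### 3.1 An upper bound

**Theorem 3.** *If $k\ge2$ and $k^F_w\le k$, then $K^F_{2w}=O(w^3k\log^2k)$.*

*Proof.* Fix feasible weights of total at most $k$, and put $h=1+\lfloor\log k\rfloor$. For a target $p=(z,t)$ and a power of two $\ell$, let $\nu(p,\ell)$ be the weight of the frigate routes that are within distance $4w\ell$ of $z$ at time $t$.

*Marking blocks.* Draw $\omega$ uniformly from $[-1,1]^2$, and consider the attack route $\gamma_{t-s}=z+\lfloor s\omega\rfloor$. For $s\ge1$, its position is uniform on $4s^2$ cells within distance $s$ of $z$. If $\ell\le s<2\ell$, every frigate route in one of these cells at time $t-s$ is counted in $\nu(p,\ell)$. Averaging (1) gives
$$1\le\nu(p,1)+\sum_{\ell\le t}\frac{\nu(p,\ell)}{4\ell},$$
where the sum is over powers of two. The terms with $\ell>k$ total at most $1/2$. Hence some $\ell\le\min(k,\max(t,1))$ satisfies
$$\nu(p,\ell)\ge\frac{\ell}{3h}.\tag{10}$$
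Mark the block of side $\ell$ containing $p$, which is admissible. For each marked block, fix one target that marked it as its *witness*.

*Protecting one block.* For $\ell\ge2$, use the sweep of Lemma 1 with $\tau_u=t_0+\lfloor(u-1)/3\rfloor$. Each band is then swept by three adjacent strips that advance two rows per step. So $75\ell$ frigates of speed 2 suffice. For $\ell=1$, one frigate suffices. In both cases, if the witness is $(z,t)$, the work takes place during $[t-2\ell,t]$ and within distance $4\ell$ of $z$.

*Moving between blocks.* A block of side $\ell$ is given by the three indices $a$ of its dyadic intervals. Classify the marked blocks by their side and by these indices modulo $21w$. There are at most $h(21w)^3$ classes.

Take two distinct blocks in one class, with witnesses $(z,t)$ and $(z',t')$, where $t\le t'$. Suppose that some frigate route is counted in (10) for both. Then
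$$\|z-z'\|\le w(t'-t)+8w\ell.$$
If the blocks had the same time interval, this would be less than $9w\ell$, although their squares are more than $20w\ell$ apart. So their time intervals differ, and $t'-t\ge20\ell$. The distance from any position in the first task to any position in the second is then at most
$$w(t'-t)+16w\ell\le2w(t'-t-2\ell).$$
A frigate of speed $2w$ can therefore take any role in the first task and then any role in the second.

*Assigning frigates.* For each class, form an acyclic network whose nodes are its blocks and whose arcs are the pairs just described. Join a source and a sink to all nodes. Each frigate route defines a path through the blocks for which it is counted.

Multiply the weights by $225h$. By (10), this gives a flow of value at most $225hk$ that carries at least $75\ell$ through every node. Minimum flows with integer lower bounds are integral, so an integer flow with these properties exists. Decompose it into paths, and use one frigate per path. Summing over the classes gives at most $225(21w)^3h^2k$ frigates. ∎

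### 3.2 A lower bound

**Theorem 4.** *For every sufficiently large $k$, there is an instance with $k^F_1\le k$ and $K^F_w=\Omega(k\log k/w)$ for all $w\ge1$. Its HVUs satisfy the conditions of Theorem 2.*

*Proof.* Let $\rho=2^m$ and $T=L=\rho^2$. Place $\rho$ HVUs at each of the anchorages $(j\rho,0)$, $0\le j<\rho$. They wait until time $T-\rho$. They then spread along their row so as to fill the segment $\{0,\dots,L-1\}\times\{0\}$ at time $T$.

*Hidden frigates.* Keep one frigate at each anchorage. Define a random frigate route of speed 1 as follows. Its column is fixed and uniform in $\{-L,\dots,2L-1\}$. Its row at time $T-s$ is $\lfloor(s+1)\omega\rfloor$, with $\omega$ uniform in $[-1,1]$.

An intruder attacking away from an anchorage is within distance $s$ of the segment at time $T-s$, for all $\rho\le s<L$. Its expected number of meetings with the random frigate is at least
$$\sum_{s=\rho}^{L-1}\frac1{3L(2s+2)}\ge\frac{m}{12L}.$$
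Therefore $k^F_1\le\rho+12L/m\le13L/m$.

*Announced frigates.* Suppose that $K$ frigates of speed $w$ detect every attack. For each cell $z$ of the segment, Lemma 3 gives a cone at $(z,T)$, of some height $r$, with at least $r^2+1$ searched points. One frigate accounts for at most $r+1$ of them. So at least $(r+1)/2$ frigates enter the cone, and at time $T$ they are within distance $(w+1)r$ of $z$.

Every column of the segment thus lies in an interval of at most $4w(r+1)$ columns that holds at least $(r+1)/2$ frigates at time $T$. A minimal subfamily of these intervals covering the segment contains no column more than twice. Its total length is at least $L$, so $2K\ge L/(8w)$.

Finally, take the largest $m$ with $13\cdot4^m/m\le k$. Then $L>mk/52$ and $m=\Omega(\log k)$. ∎

## 4. Conclusions

We have measured the value of secrecy by the number of assets that can replace it. On an open grid with same-cell detection and an unknown starting position of the submarine, the worst-case factor for helicopters of unlimited range is $\Theta(\log\log k)$. It does not depend on the duration of the operation or on the number of HVUs. A speed limit makes secrecy more valuable: for frigates the factor can be of order $\log k$, even if the announced frigates are faster by any fixed factor.

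These results concern orders of growth. The constants are large, and the lower bounds use many HVUs, so they do not give numerical advice for a small task group.

The frigate problem is not fully settled. Our bounds differ by a factor $\log k$, and the upper bound requires doubled speed. It also remains open how the factor behaves when helicopters of limited range are tied to announced frigates.
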